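# The Leakage of Porous Walls in the Topology Optimization of Stokes Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider incompressible Darcy–Stokes flows in dimension $d\in\{2,3\}$ through a medium with inverse permeability $\mu(\rho^{-1}-1)$, where the design $\rho$ may vanish. We ask how much the flow can change, in the worst case over all designs of a given smoothness, when $\rho$ is perturbed by at most $\varepsilon$. This happens, for instance, when solid walls are replaced by slightly permeable ones.

For designs with a common Lipschitz bound on $\sqrt\rho$, and zero boundary velocity, the change is at most a negative power of $|\log\varepsilon|$. The same holds for non-zero boundary velocities if the design leaves a fixed passage open. If the boundary velocity is zero, the design is solid on the boundary, and $\mu$ is large compared with the Lipschitz bound, then the worst $H^1$-error over forces of unit $L^2$-norm has the exact order $|\log\varepsilon|^{-1/(d-1)}$. The extremal designs consist of a pump attached to a lung.

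As a consequence, optimal design problems with arbitrary lower semicontinuous objectives and bounded power have solutions among filtered designs, with true solid walls and exact incompressibility. The smoothness threshold is sharp in the Hölder scale: bounds in $C^{1,1}$ suffice, whereas bounds in $C^{1,\theta}$, $\theta<1$, do not.

**Key Words.** Topology optimization, Stokes flow, Brinkman penalization, Modulus of continuity.

**AMS Classification.** 49J20, 49K40, 76D07, 76S05.

## 1. Introduction

In computational topology optimization of flows, walls are almost never solid. Following Borrvall and Petersson [BP], one builds them from a porous material of small permeability and trusts that little fluid passes through. For a fixed regular obstacle this is justified by error estimates that are algebraic in the permeability [ABF], [AC]. An optimization algorithm, however, chooses the geometry itself, and the relevant error is the largest one over all designs available to it.

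Evgrafov [Ev1] admitted true solid material into the model by using the inverse permeability $\alpha(\rho)=\rho^{-1}-1$. He proved that designs of minimal power exist and are approximated by porous ones. He also showed that a wall can disappear along an $L^1$-convergent sequence of designs, so that the design-to-flow mapping is not closed, and he left open how to pose problems with other objectives. His later remedy [Ev2] combines filters with a relaxation of the incompressibility constraint. Other well-posed diffuse models, such as the one in [GH], keep the permeability positive. For the Laplacian on rough domains, Hardy's inequality yields algebraic stability under boundary perturbations [Da]. For the Stokes operator on general domains there are qualitative convergence results [Mo]. We know of no estimate for incompressible flows that is uniform over designs with solid parts of unrestricted topology.

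In the present paper we ask *how fast porous walls become solid, uniformly in the design*. We work with designs whose Brinkman length $\sqrt{\rho/\mu}$ has a given Lipschitz constant $L$. This class contains the designs produced by the usual cone filter, and it allows every closed set to be the solid part.

The answer is that the convergence is logarithmic. With zero boundary velocity, or with a fixed open passage for the prescribed inflow, a perturbation of size $\varepsilon$ changes the flow by at most a negative power of $|\log\varepsilon|$. With zero boundary velocity, $L$ below a dimensional constant, and designs that are solid on the boundary, we obtain the exponent $1/(d-1)$. We show that this exponent cannot be increased for any $L>0$. The slow rate is caused by incompressibility; without that constraint the rate is algebraic.

The proof of the upper bound adapts three classical devices: Agmon's weighted energy identity [Ag], the Marcinkiewicz-integral and mean-porosity arguments of [JM] and [KR], and fractional powers of a function with positive real part, which are a holomorphic counterpart of the weights in [CR]. The main point is to let the weight depend on the *value of the pressure*. The lower bound uses a branching network of the kind familiar from the bronchial tree [MFWS] and from branched transport [Xi].

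The paper is organized as follows. Section 2 fixes the setting, and Section 3 contains two auxiliary results. The stability estimate is proved in Section 4, and its sharpness in Section 5. In Section 6 we return to the bilevel problem of [Ev1] and determine how much smoothness it requires. We close with some open questions.

## 2. Prerequisites

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected domain with Lipschitz boundary $\Gamma$. Functions in $H^1_0(\Omega)$ are extended by zero, $\|\cdot\|$ is the $L^2$-norm, and $\infty\cdot0=0$. For an open set $O$, we write $\mathcal D(O)$ for the smooth solenoidal fields with compact support in $O$. Constants $C_d$ depend only on $d$. Constants $c,C>0$ may depend on the fixed parameters, but never on the design or on $\varepsilon$.

We use four standard facts.

- **Hardy's inequality** [OK]. We have $\|v/\operatorname{dist}(\cdot,\Gamma)\|\le C\|\nabla v\|$ on $H^1_0(\Omega)$.
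- **Existence of the pressure** [Ga, Chapter III]. An element of $H^{-1}(O)$ that vanishes on $\mathcal D(O)$ is a gradient $\nabla p$ with $p\in L^2_{\rm loc}(O)$. If $O$ is a bounded Lipschitz domain, one may arrange that $\|p\|\le C\|\nabla p\|_{H^{-1}}$.
- **Regularized distance** [St, Chapter VI]. For each non-empty closed set $Z$ there is a function $\mathfrak d$, comparable to $\operatorname{dist}(\cdot,Z)$ and smooth off $Z$, with $|D^m\mathfrak d|\le C_m\mathfrak d^{1-m}$. The constants do not depend on $Z$.
- **Herglotz representation** [Te, Section 3.4]. Let $G$ be holomorphic in the upper half-plane, with $\operatorname{Re}G\ge0$ and $|G(z)|\le m/\operatorname{Im}z$. Then $G(z)=\int i(z-t)^{-1}d\nu(t)$ for a positive measure $\nu$ on $\mathbb R$ of mass at most $m$.

### 2.2. Variational Formulation

A *design* is a measurable function $\rho:\Omega\to[0,1]$. Fix $\mu>0$, a force $f\in L^2(\Omega)$, and a boundary velocity $g\in H^{1/2}(\Gamma)$ with zero total flux. Let $\mathcal U_{\rm div}$ be the set of solenoidal $H^1$-fields with trace $g$. As in [Ev1, Section 5], put
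$$a_\rho(u,v)=\int_\Omega\nabla u\cdot\nabla v+\mu(\rho^{-1}-1)\,u\cdot v,$$
$$\mathcal J(\rho,u)=\tfrac12a_\rho(u,u)-\int_\Omega f\cdot u,\qquad \varphi(\rho)=\inf_{u\in\mathcal U_{\rm div}}\mathcal J(\rho,u).$$
We also introduce the *Brinkman length* $\ell=\sqrt{\rho/\mu}$ and
$$b_\rho(u,v)=\int_\Omega\nabla u\cdot\nabla v+\ell^{-2}u\cdot v,\qquad \|v\|_\rho^2=b_\rho(v,v).$$
By Friedrichs' inequality, $a_\rho$ and $b_\rho$ are equivalent on $H_0^1(\Omega)$, uniformly in $\rho$. The solenoidal fields $v\in H^1_0(\Omega)$ with $\|v\|_\rho<\infty$ form a Hilbert space $\mathcal V_\rho$.

If $\varphi(\rho)<\infty$, the infimum is attained at a unique *flow* $u_\rho$. Among the fields of finite power in $\mathcal U_{\rm div}$, it is characterized by
$$a_\rho(u_\rho,v)=\int_\Omega f\cdot v,\qquad\forall v\in\mathcal V_\rho. \tag{1}$$

The volume constraint of [Ev1] plays no role in our estimates. The designs in our counterexamples can be taken uniformly small, and then they satisfy it.

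### 2.3. Smooth Designs

Let $\mathcal S_L$ be the set of designs for which $\ell$ is $L$-Lipschitz on $\overline\Omega$. It is compact in $C(\overline\Omega)$, and it is preserved by the *sizing approximation*
$$\rho^\varepsilon=\max(\rho,\varepsilon).$$

Suppose that $\rho$ is the restriction of a non-negative function on $\mathbb R^d$ with $|D^2\rho|\le M$. Then Glaeser's inequality $|\nabla\rho|^2\le2M\rho$ [Gl] gives $\rho\in\mathcal S_L$ with $L=\sqrt{M/(2\mu)}$. In particular, $L$ is small when $\mu$ is large.

This applies to *filtered designs* $\rho=\kappa_0*\xi$, $0\le\xi\le1$ (see [Bo]), whenever $\kappa_0$ is a probability density whose Hessian is a finite measure. The cone kernel, a multiple of $(r-|x|)_+$, is one such density.

## 3. Two Auxiliary Results

The first lemma is an interior pressure estimate which is uniform from the Stokes regime to the Darcy regime.

**Lemma 3.1.** *Let $B$ be the unit ball, $\Lambda>0$, $\Lambda/3\le V\le4\Lambda$, and $|\nabla V|\le8\Lambda$. Suppose that $w\in H^1(B)$ is solenoidal and $-\Delta w+Vw+\nabla p=0$. Then $p$ is $C^1$ near the origin, and*
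$$|\nabla p(0)|\le C_d(1+\Lambda)\|w\|_{L^2(B)}.$$

*Proof.* Taking the divergence gives $\Delta p=-\nabla V\cdot w$. On a concentric ball $B'\subseteq B$, split $p$ into the Newtonian potential of this right-hand side and a harmonic function. The gradient of the harmonic part is estimated by testing $\nabla p=\Delta w-Vw$ against a radial mollifier. For $B''\Subset B'$ and $t\in\{2,6\}$ we obtain
$$\|\nabla p\|_{W^{1,t}(B'')}\le C(1+\Lambda)\|w\|_{L^t(B')}, \tag{2}$$
with $C$ depending only on $d$ and the radii. The case $t=2$ bounds $\nabla p$ in $L^6(\frac34B)$.

Let $v\in H_0^1(\frac34B)$ solve $-\Delta v+Vv=-\nabla p$. Testing with $|v|^4v$ gives $(1+\Lambda)\|v\|_{L^6}\le C_d\|\nabla p\|_{L^6(\frac34B)}$. Since $|w-v|^2$ is subharmonic, it follows that $\|w\|_{L^6(\frac12B)}\le C_d\|w\|_{L^2(B)}$. Now use (2) with $t=6$ and the embedding $W^{1,6}\subset C^0$. □

The second lemma provides a cut-off between two length scales. The usual logarithmic cut-off would give $n^{-2}$ in the last inequality, which is not enough for a sharp result.

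**Lemma 3.2.** *Let $R:\mathbb R^d\to[0,\infty)$ be $1$-Lipschitz, with $D=\{R>0\}$ bounded. For $n\ge n_0(d)$ there is a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ such that $\chi=1$ on $\{R\ge e^{-n}\}$, $\chi=0$ on $\{R\le e^{-3n}\}$, and*
$$R|\nabla\chi|\le\frac2n,\qquad\int R^2|\nabla\chi|^2\le C_d|D|\,n^{-2d/(d-1)}.$$

*Proof.* Put $h=\log(1/R)$ and
$$m_i=2^{-i}n,\qquad h_0=n,\qquad h_i=h_{i-1}+m_i,\qquad T_i=\max\big(n,\;c_0m_i^{d/(d-1)}\big),$$
where $c_0=c_0(d)\le1$ is chosen below. Let $I$ be the first index with $T_I=n$. For large $n$ we have $I<n/2$, and $m_i\ge4$ for $i<I$.

Define a non-increasing function $T$ by $T=T_i$ on $[h_{i-1},h_i)$ for $i<I$, $T=n$ on $[h_{I-1},\infty)$, and $T=T_1$ below $h_0$. Let $\delta(x)$ be the infimum of the cost $\int|dy|/(R\,T(h))$ over paths in $D$ from $\{h\le n\}$ to $x$. Set $\chi=(1-2\delta)_+$ in $D$ and $\chi=0$ elsewhere.

Then $R|\nabla\chi|\le2/T(h)\le2/n$. Passing from $h=2n$ to $h=3n$ costs at least $1$, so $\chi$ vanishes where required. It remains to bound the integral. For $1\le i\le I$ let
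$$W_i=\{\delta<1-i/n,\ h\ge h_{i-1}\}.$$
We claim that $|W_{i+1}|\le|W_i|/64$ for $i<I$.

Fix $x\in W_{i+1}$ and a path to $x$ of cost less than $1-(i+1)/n$. Let $\gamma$ be its part after the last point with $h=h_{i-1}+1$. Then $\int_\gamma|dy|/R\le T_i$. The function
$$\psi(y)=\log\big(|x-y|+R(x)\big)$$
satisfies $\psi\ge\log R$, with equality at $x$. Hence $|\psi(\gamma)|\ge m_i-1$.

Put $A=4T_i/m_i\ge4$. The part of $\gamma$ on which $|x-y|>AR(y)$ has a $\psi$-image of measure at most $T_i/A=m_i/4$. The remaining part $\gamma'$ therefore satisfies $|\psi(\gamma')|\ge m_i/2$.

By Vitali's lemma there are disjoint balls $B_j=B(y_j,R(y_j)/10)$, $y_j\in\gamma'$, such that the balls $5B_j$ cover $\gamma'$. Each $B_j$ lies in $W_i$, and $|x-y|\le2AR(y)$ on $B_j$. Moreover,
$$|\psi(5B_j)|\le\frac{2R(y_j)}{|x-y_j|+R(x)}\le C_d\int_{B_j}\frac{dy}{R(y)^{d-1}|x-y|}.$$
Summing over $j$, we find
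$$m_i\le C_d\int_{\{y\in W_i:\ |x-y|\le2AR(y)\}}\frac{dy}{R(y)^{d-1}|x-y|}.$$
We integrate over $x\in W_{i+1}$ and use Fubini's theorem:
$$m_i|W_{i+1}|\le C_dA^{d-1}|W_i|=C_d(4c_0)^{d-1}m_i|W_i|.$$
This proves the claim if $c_0$ is small. Finally,
$$\int R^2|\nabla\chi|^2\le\sum_{i\le I}\frac{4|W_i|}{T_i^2}\le C_d|D|\,n^{-2d/(d-1)}\sum_i64^{-i}16^i.\qquad□$$

## 4. Logarithmic Stability of the Flow

The main result of this section is Theorem 4.3. It rests on the following estimate, which says that a flow driven only from the nearly solid region is small in $L^2$.

**Proposition 4.1.** *There are $\beta,\eta_0,C>0$, depending only on $\Omega,\mu,L$, with the following property. Let $\rho\in\mathcal S_L$ and $0<\eta<\eta_0$. Let $w\in\mathcal V_\rho$ be $b_\rho$-orthogonal to $\mathcal D(\{x\in\Omega:\ell(x)>\eta\})$. Then*
$$\|w\|\le C|\log\eta|^{-\beta}\|w\|_\rho. \tag{3}$$
*There is $L_0=L_0(d)\in(0,1]$ such that, if $L\le L_0$ and $\ell\le\eta$ on $\Gamma$, then (3) holds with $\beta=1/(d-1)$.*

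*Proof.* We call the two assertions the general case and the special case. In the general case we may assume $L\ge1$. Normalize $\|w\|_\rho=1$, and put $r=\eta/L$.

*Step 1: the length scale.* In the general case let $R=\min(\ell/L,\operatorname{dist}(\cdot,\Gamma))$ in $\Omega$ and $R=0$ outside. In the special case let
$$R(x)=\max_{y\in\overline\Omega}\big(\ell(y)/L-|x-y|\big)_+,$$
so that $R=\ell/L$ in $\Omega$ and $R\le(r-\operatorname{dist}(\cdot,\Omega))_+$ outside.

In both cases $R$ is $1$-Lipschitz, $R\le\ell/L$ in $\Omega$, and $\{R>r\}\subset\{x\in\Omega:\ell>\eta\}$. Furthermore,
$$\|v/R\|\le K\|v\|_\rho,\qquad v\in H^1_0(\Omega), \tag{4}$$
where $K=K(\Omega,L)$ by Hardy's inequality, and $K=L$ in the special case.

We apply (4) only to multiples of $w$. We may therefore reset $R$ to zero on those components of $\{R>0\}$ where $w=0$ a.e. Put $D=\{R>0\}$ and $O=\{R>2r\}$. Define $n$ by $e^{-3n}=3r$, and take $\chi$ from Lemma 3.2. It has compact support in $O$.

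In $\{R>r\}$ we have $-\Delta w+\ell^{-2}w+\nabla p=0$ for some pressure $p$. Put $q=\min(L,1)^2p$. For $x\in O$ we apply Lemma 3.1 on the ball $B(x,R(x)/2)$, rescaled to unit size, with $\Lambda=R(x)^2/(4\ell(x)^2)\le1/(4L^2)$. This gives
$$R(x)^2|\nabla q(x)|^2\le C_d\int_{B(x,R(x)/2)}|w|^2R^{-d-2}. \tag{5}$$

*Step 2: a majorant of the pressure gradient.* Let $k(x,y)$ be the infimum of the *quasihyperbolic length* $\int|dy|/R$ over paths in $D$ from $x$ to $y$. Since $R$ is $1$-Lipschitz, both $R(x)$ and $|x-y|$ are at most $R(y)e^{k(x,y)}$. As $d\le3$, it follows that
$$\int_D(1+k(x,y))^2e^{-4k(x,y)}dx\le C_dR(y)^d. \tag{6}$$
For a parameter $\sigma\in(0,1]$, define $s>0$ on $D$ by
$$s(x)^2=\sigma^2\int_De^{-8k(x,y)}|w(y)|^2R(y)^{-d-2}dy.$$
We have $k(x,y)\le1$ when $|x-y|\le R(x)/2$. Hence (4)–(6) give
$$R|\nabla s|\le4s,\qquad R|\nabla q|\le C_d\,s/\sigma\ \text{ in }O,\qquad\|s\|\le C\sigma,\qquad\|Rs\|\le C\|w\|. \tag{7}$$

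*Step 3: the weight.* The function $\zeta=q+is$ maps $O$ into the upper half-plane. For $\operatorname{Im}z>0$ define
$$F(z)=\int_O\frac{i\,R(y)s(y)}{z-\overline{\zeta(y)}}\,dy.$$
Directly from this formula and (7),
$$\operatorname{Re}F\ge0,\qquad|F|\le C,\qquad|F(z)|\le\frac{C\|w\|}{\operatorname{Im}z},\qquad|F'(z)|\le\frac{\operatorname{Re}F(z)}{\operatorname{Im}z}.$$
For a parameter $0<\kappa\le2/(d+1)$ put
$$\lambda=\|w\|\,n^{-d/(d-1)},\qquad\Theta=(F+\lambda)^\kappa,\qquad\theta=\operatorname{Re}\Theta(\zeta).$$
Since $|\arg\Theta|\le\pi/3$, we have $\theta\le|\Theta(\zeta)|\le2\theta\le C$. Also $|\Theta'/\Theta|\le\kappa/\operatorname{Im}z$, so that
$$R|\nabla\theta|\le C_d(\kappa/\sigma)\,\theta. \tag{8}$$
We shall estimate the finite quantity
$$Y=\int\theta\chi^2|w|^2R^{-2}.$$

First we show that $Y$ controls $\|w\|$. If $R(x)\ge e^{-n}$, the ball $B(x,R(x)/2)$ lies in $O$. On this ball $s$ is comparable to $s(x)$, and $|q-q(x)|\le C_ds(x)/\sigma$. Its contribution to $F$ gives $\operatorname{Re}F(\zeta(x))\ge c\sigma^2R(x)^{d+1}$. Therefore $\theta(x)\ge cR(x)^{(d+1)\kappa}\ge cR(x)^2$, where from now on $c$ and $C$ may depend on $\sigma$ and $\kappa$. Using (4) on $\{R<e^{-n}\}$, we conclude that
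$$\|w\|^2\le CY+Ce^{-2n}. \tag{9}$$

Next we show that
$$\int\theta\chi^2s^2\le C_d\,\sigma^{2/3}Y+Cn^{-2}. \tag{10}$$
Let $x,y$ lie in the same component of $D$, and join them by a path of quasihyperbolic length $t\le k+1$, where $k=k(x,y)$. Suppose first that the path stays in $O$. Along it $s\le e^{2t}\sqrt{s(x)s(y)}$, so (7) gives
$$\frac{|\zeta(x)-\overline{\zeta(y)}|^2}{s(x)s(y)}\le C_d\,\sigma^{-2}(1+t)^2e^{4t}.$$
The left-hand side dominates the exponential of the hyperbolic distance between $\zeta(x)$ and $\zeta(y)$. The function $\log|\Theta|$ is $\kappa$-Lipschitz for that distance, and $\kappa\le2/3$. Since also $\chi(x)\le\chi(y)+2t/n$, we obtain
$$(\theta\chi^2)(x)\le C_d\,\sigma^{-4/3}(1+k)^2e^{4k}(\theta\chi^2)(y)+C(1+k)^2n^{-2}.$$
If the path leaves $O$, then $\chi(x)\le2t/n$, and the same inequality holds with $\theta\chi^2$ extended by zero. Inserting it into the definition of $s$ and using (6) proves (10).

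*Step 4: the work of the pressure.* For $\operatorname{Re}\xi>0$ we have $\operatorname{Re}(\xi^\kappa)\ge(\operatorname{Re}\xi)^\kappa$, by the concavity of $\log\cos$. Thus $G=\Theta-\lambda^\kappa$ has non-negative real part. Moreover, $|G|\le\lambda^{\kappa-1}|F|$.

Let $\nu$ be the Herglotz measure of $G$, and put $H(z)=-\int\arg(z-t)\,d\nu(t)$. The partial derivatives of $H$ are $\operatorname{Re}G$ and $-\operatorname{Im}G$, and $|H|\le C\lambda^{\kappa-1}\|w\|$. By the chain rule,
$$\theta\nabla q=\nabla(H\circ\zeta)+\operatorname{Im}\Theta(\zeta)\,\nabla s+\lambda^\kappa\nabla q.$$
We multiply this identity by $\chi^2w$ and integrate. Since $w$ is solenoidal, the first term gives $-2\int H(\zeta)\chi\,w\cdot\nabla\chi$. By (4) and Lemma 3.2, its modulus is at most
$$C\lambda^{\kappa-1}\|w\|\,n^{-d/(d-1)}=C\lambda^\kappa.$$
By (7), the second term contributes at most $8\int\theta\chi^2s|w|/R$, and the third at most $C\lambda^\kappa$. With (10) we arrive at
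$$\Big|\int\theta\chi^2\,w\cdot\nabla q\Big|\le C_d\,\sigma^{1/3}Y+Cn^{-1}Y^{1/2}+C\lambda^\kappa. \tag{11}$$

*Step 5: conclusion.* Let $\omega=\chi\sqrt\theta$. Testing the equation for $w$ with $\omega^2w$ gives
$$\|\omega w\|_\rho^2=\int|w|^2|\nabla\omega|^2-\int\omega^2\,w\cdot\nabla p.$$
Put $K_1=K^2/\min(L,1)^2$. By (4), (8), (11), and Lemma 3.2,
$$Y\le C_d\big(K^2\kappa^2\sigma^{-2}+K_1\sigma^{1/3}\big)Y+C\big(n^{-1}Y^{1/2}+\lambda^\kappa+n^{-2}\big).$$
Choose $\sigma$ so that $C_dK_1\sigma^{1/3}\le1/4$. We also need $C_dK^2\kappa^2\sigma^{-2}\le1/4$.

- In the general case we achieve this by taking $\kappa$ small.
- In the special case $K_1=1$, so $\sigma$ depends only on $d$. We take $\kappa=2/(d+1)$, and the condition holds because $K=L\le L_0(d)$.

In both cases $Y\le C(\lambda^\kappa+n^{-2})$, and (9) yields
$$\|w\|^2\le C\big(\|w\|\,n^{-d/(d-1)}\big)^\kappa+Cn^{-2}.$$
Hence $\|w\|\le Cn^{-\beta}$ with
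$$\beta=\frac{\kappa}{2-\kappa}\cdot\frac d{d-1}\le1.$$
For $\kappa=2/(d+1)$ this equals $1/(d-1)$. Since $n$ is comparable to $|\log\eta|$, the proof is complete. □

**Remark 4.2.** Without incompressibility there is no pressure term in Step 5. The choice $\omega=(R^a-(2r)^a)_+$ with $a=\min(1,1/(2K))$ then gives the algebraic bound $\|w\|\le C\eta^a\|w\|_\rho$, in the manner of [Da].

We can now establish the stability estimate.

**Theorem 4.3** (Logarithmic Stability). *Let $\rho,\rho'\in\mathcal S_L$ and $\|\rho-\rho'\|_\infty\le\varepsilon\le\varepsilon_0$.*

(i) *Suppose that some $u_0\in\mathcal U_{\rm div}$ vanishes a.e. outside $\{\rho\ge\rho_0\}$, where $\rho_0>0$. (If $g=0$, take $u_0=0$.) Then both designs admit flows, and*
$$\|u_\rho-u_{\rho'}\|_{H^1}^2+|\varphi(\rho)-\varphi(\rho')|\le C|\log\varepsilon|^{-\beta}.$$
*Here $\beta$ is as in Proposition 4.1, while $C$ and $\varepsilon_0$ depend only on $\Omega,\mu,L,\rho_0,\|f\|$, and $\|u_0\|_{H^1}$.*

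(ii) *Suppose that $g=0$, $L\le L_0(d)$, and $\rho=0$ on $\Gamma$. Then, with $C$ and $\varepsilon_0$ depending only on $\Omega,\mu,L$,*
$$\|u_\rho-u_{\rho'}\|_{H^1}^2+|\varphi(\rho)-\varphi(\rho')|\le C\|f\|^2\,|\log\varepsilon|^{-2/(d-1)}.$$

*Proof.* In (ii) we take $u_0=0$ and, by homogeneity, $\|f\|=1$. For small $\varepsilon$, the field $u_0$ has bounded power for both designs. So both flows exist, and $\|u_\rho\|_\rho+\|u_{\rho'}\|_{\rho'}\le C$.

Let $U=\{x\in\Omega:\rho>\sqrt\varepsilon\}$, and let $\mathcal W$ be the $H^1$-closure of $\mathcal D(U)$. It is a closed subspace of both $\mathcal V_\rho$ and $\mathcal V_{\rho'}$. Let $w$ be the component of $u_\rho-u_0$ that is $b_\rho$-orthogonal to $\mathcal W$. Proposition 4.1 applies to $w$ with $\mu\eta^2=2\sqrt\varepsilon$. By (1),
$$\|w\|_\rho^2=\int_\Omega(f+\mu u_\rho)\cdot w-b_\rho(u_0,w). \tag{12}$$
In case (ii) this gives $\|w\|_\rho^2\le C|\log\varepsilon|^{-2/(d-1)}$.

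In case (i) we must also bound $\nabla w$ on $\{\rho\ge\rho_0\}$. Fix a finite cover of $\overline\Omega$ by small open sets whose intersections with $\Omega$ are Lipschitz domains, and a subordinate partition of unity $\{\psi_j\}$. Choose the sets so small, in terms of $\mu,L,\rho_0$, that $\rho\ge\rho_0/2$ on each of them that meets $\{\rho\ge\rho_0\}$.

On such a set, $w$ solves the homogeneous equations with a pressure of $L^2$-norm at most $C\|w\|_\rho$. Testing with $\psi_jw$ gives $\int\psi_j|\nabla w|^2\le C\|w\|\,\|w\|_\rho$. The right-hand side of (12) is thus at most $C(\|w\|\,\|w\|_\rho)^{1/2}$, and (3) yields $\|w\|_\rho^2\le C|\log\varepsilon|^{-\beta}$.

Now let $\hat u$ minimize $\mathcal J(\rho,\cdot)$ over $u_0+\mathcal W$. This set contains $u_\rho-w$, so
$$\tfrac12a_\rho(\hat u-u_\rho,\hat u-u_\rho)=\mathcal J(\rho,\hat u)-\varphi(\rho)\le\tfrac12\|w\|_\rho^2.$$
The same bounds hold for $\rho'$ and its minimizer $\hat u'$ over $u_0+\mathcal W$. Indeed, $\{x\in\Omega:\rho'>2\sqrt\varepsilon\}\subset U$, and in case (ii) we have $\rho'\le\varepsilon$ on $\Gamma$.

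Finally, $|\rho'/\rho-1|\le\sqrt\varepsilon$ on $U$. Hence $\mathcal J(\rho,\cdot)$ and $\mathcal J(\rho',\cdot)$ differ by at most $C\sqrt\varepsilon$ at $\hat u$ and at $\hat u'$. Their minima over $u_0+\mathcal W$ therefore differ by at most $C\sqrt\varepsilon$, and strong convexity gives $\|\hat u-\hat u'\|_{H^1}^2\le C\sqrt\varepsilon$. □

## 5. Sharpness: a Pump and a Lung

We now construct a design in which the fluid is at rest, although its sizing approximation carries a substantial flow. The force acts along a long thin pipe and builds up a high pressure. The ends of the pipe are attached to two interlaced trees, which are separated by solid material. Once that material becomes slightly permeable, the circuit closes through the many tips of the trees.

**Theorem 5.1** (Logarithmic Leakage). *Let $g=0$, and let $\mu,M>0$ be arbitrary. There is $c>0$ such that, for every small $\varepsilon$, there are a design $\rho\in C^{1,1}(\mathbb R^d)$, compactly supported in $\Omega$ with $|D^2\rho|\le M$, and a force with $|f|\le1$, for which*
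$$u_\rho=0,\qquad\|\nabla u_{\rho^\varepsilon}\|\ge c|\log\varepsilon|^{-1/(d-1)},\qquad\varphi(\rho)-\varphi(\rho^\varepsilon)\ge c|\log\varepsilon|^{-2/(d-1)}.$$
*In particular, both rates in Theorem 4.3(ii) are sharp.*

*Proof.* After a translation and a dilation, which change only $\mu$, $M$, and the constants, we may assume that $[-4,4]^d\subset\Omega$. Let $n$ be the least integer with $9^{-n}\le\varepsilon$. Put
$$N=\lceil C_0n^{1/(d-1)}\rceil,\qquad\tau=\frac1{10N},$$
where $C_0$ is a large dimensional constant.

*Step 1: two disjoint trees.* In $[0,3]^d$ consider
$$A=\bigcup_{i=1}^d\{0,2\}^{i-1}\times[0,2]\times\{0\}^{d-i},\qquad B=(3,\dots,3)-A.$$
These are connected sets containing $\{0,2\}^d$ and $\{1,3\}^d$, respectively. They are disjoint: for $d=2$ by inspection, and for $d=3$ because a point of $A$ has two even coordinates and a point of $B$ has two odd ones.

Let $Q_0=[0,1]^d$. The folding map with components
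$$(\Pi_jx)_i=3^{j+1}\operatorname{dist}(x_i,\,2\cdot3^{-j}\mathbb Z)$$
takes each triadic cube of side $3^{-j}$ onto $[0,3]^d$ by a similarity. Put $A_j=Q_0\cap\Pi_j^{-1}(A)$ and $B_j=Q_0\cap\Pi_j^{-1}(B)$.

If $j<k$, every point of $B_j$ has a coordinate that is an odd multiple of $3^{-k}$. The map $\Pi_k$ sends this coordinate to $3$, so the point is not in $A_k$. Likewise $A_j\cap B_k=\emptyset$. All these sets are unions of grid edges, and therefore
$$\operatorname{dist}(A_j,B_k)\ge3^{-\max(j,k)-1}\qquad\text{for all }j,k. \tag{13}$$

For a.e. $z\in Q_0$, let $Q_j(z)$ be the triadic cube of side $3^{-j}$ containing $z$. Let $a_j(z)$ and $b_j(z)$ be its vertices that $\Pi_j$ maps to $0$ and $(3,\dots,3)$. Then $A_j\cap Q_j(z)$ joins $a_j(z)$ to $a_{j+1}(z)$, and $B_j\cap Q_j(z)$ joins $b_j(z)$ to $b_{j+1}(z)$.

Before thickening the trees we prune them. Let
$$Z=\{z\in Q_0:\ \operatorname{dist}(z,A_j\cup B_j)\ge40\tau3^{-j}\ \text{ for }0\le j<n\}.$$
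Each $j$ excludes a set of measure at most $C_d\tau^{d-1}$, so $|Z|\ge1/2$ if $C_0$ is large. For $z\in Z$ and $j\le k<n$ we have
$$\operatorname{dist}(A_k\cap Q_k(z),B_j)\ge5\tau3^{-j}. \tag{14}$$
Otherwise (13) would give $3^{-k}<15\tau3^{-j}$, and then $\operatorname{dist}(z,B_j)<(5+15\sqrt3)\tau3^{-j}$, contradicting $z\in Z$. The same holds with $A$ and $B$ exchanged.

Let $D^A$ be the union of the open $\tau3^{-j}$-neighbourhoods of $A_j\cap Q_j(z)$, over $z\in Z$ and $j<n$. Define $D^B$ similarly. By (14), these two sets have disjoint closures.

*Step 2: the pump.* Choose a simple path $\Sigma$ along the edges of the grid $N^{-1}\mathbb Z^d$ in $[-3,3]^d$. It runs from $b_0=(1,\dots,1)$ to $a_0=0$, meets $Q_0$ only at its ends, and has at least $N^d$ edges. A serpentine will do. Let $D^\Sigma$ be its open $\tau$-neighbourhood, and put $D=D^A\cup D^B\cup D^\Sigma$.

Define $q$ on $D^\Sigma$ as follows. Around each edge it depends only on the coordinate along that edge. It is constant within $3\tau$ of either end, and rises affinely by $1/N$ in between. Thus $q$ increases from $0$ at $b_0$ to a value $P\ge N^{d-1}$ at $a_0$.

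By (14) with $j=0$, the set $D^\Sigma$ meets $D^A$ only within $3\tau$ of $a_0$, and meets $D^B$ only within $3\tau$ of $b_0$. We may therefore put $q=P$ on $D^A$ and $q=0$ on $D^B$, and then extend $q$ to a Lipschitz function on $\mathbb R^d$.

Let $f=\frac13\nabla q$ in $D$ and $f=0$ elsewhere. Then $|f|\le1$, and $f$ vanishes within $3\tau$ of $Q_0$. Let $\rho=c_1\mathfrak d^2$, where $\mathfrak d$ is the regularized distance to $\mathbb R^d\setminus D$, and $c_1=c_1(d,M)$ is so small that $\rho\le1$ and $|D^2\rho|\le M$.

Every $v\in\mathcal V_\rho$ vanishes a.e. outside $D$, so $\int f\cdot v=\frac13\int\nabla q\cdot v=0$. Hence $u_\rho=0$ and $\varphi(\rho)=0$.

*Step 3: a circulating field.* Put $r_j=\tau3^{-j}/2$. To each $z\in Z$ we assign a closed piecewise linear loop $t\mapsto(x(t),r(t))$ of centres and radii:

1. It follows $\Sigma$ from $b_0$ to $a_0$ with radius $r_0$.
2. For $j=0,\dots,n-1$, it runs from $a_j(z)$ to $a_{j+1}(z)$ in $A_j\cap Q_j(z)$ with radius $r_j$. The centre then pauses while the radius decreases to $r_{j+1}$.
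3. It crosses $Q_n(z)$ along the diagonal to $b_n(z)$ with radius $r_n$.
4. It returns to $b_0$ through the sets $B_j\cap Q_j(z)$ in the symmetric way.

With a standard mollifier $\vartheta$ supported in the unit ball, define
$$v_z(y)=\oint r^{-d}\vartheta\Big(\frac{y-x}r\Big)\Big(\dot x+\dot r\,\frac{y-x}r\Big)dt,\qquad v=\int_Zv_z\,dz.$$
The divergence of the integrand in $v_z$ is $-\frac d{dt}\big[r^{-d}\vartheta((y-x)/r)\big]$. Hence $v\in\mathcal D(\Omega)$. Only the first stage of the loop meets the support of $f$, and it contributes $P/3$ to $\int f\cdot v_z$. Therefore
$$\int f\cdot v\ge P/6\ge c\tau^{1-d}. \tag{15}$$

The part of $v_z$ belonging to generation $j\le n$ has size at most $Cr_j^{1-d}$ and gradient at most $Cr_j^{-d}$. On its support $\rho^\varepsilon\ge cr_j^2$. For $j=n$ this is because $\varepsilon\ge9^{-n}$. At any given point, the parameters $z$ that contribute to generation $j$ form a set of measure at most $C3^{-dj}$. Consequently,
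$$|\nabla v|+\frac{|v|}{\sqrt{\rho^\varepsilon}}\le C\tau^{-d}\Big(1+\sum_{j<n}\mathbf 1_{E_j}\Big),$$
where $E_j$ is the $\tau3^{-j}$-neighbourhood of $A_j\cup B_j$.

The set $E_j$ is covered by balls of radius $\tau3^{-j}$ with total volume at most $C\tau^{d-1}$. For $k\ge j$, the proportion of such a ball occupied by $E_k$ is at most $C3^{-(d-1)(k-j)}$ if $\tau3^{-j}\le3^{-k}$, and at most $C\tau^{d-1}$ otherwise. Thus
$$\sum_{j,k<n}|E_j\cap E_k|\le C\big(n\tau^{d-1}+n^2\tau^{2(d-1)}\big)\le C,$$
and $\|v\|_{\rho^\varepsilon}\le C\tau^{-d}$.

*Step 4: conclusion.* Write $u=u_{\rho^\varepsilon}$ and $X^2=a_{\rho^\varepsilon}(u,u)$. Testing (1) with $v$ and using (15), we obtain $X\ge c\tau$. Since $\varphi(\rho^\varepsilon)=-X^2/2$, this proves the estimate for the power.

The cubes of side $1/N$ centred at the midpoints of the edges of $\Sigma$ cover the support of $f$ with bounded overlap. On a fixed proportion of each of them, $\rho=0$. Poincaré's inequality on these cubes gives
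$$X^2=\int f\cdot u\le C\tau\|\nabla u\|+C\|u\|_{L^2(\{\rho=0\})}\le C\tau\|\nabla u\|+C\sqrt\varepsilon\,X.$$
As $\sqrt\varepsilon=o(\tau)$, we conclude that $\|\nabla u\|\ge c\tau$. □

**Remark 5.2.** Logarithmic leakage also occurs for a single smooth force. Keep the path $\Sigma$ fixed while $\tau\to0$, and let $q$ vary, smoothly, only in the middle of one edge. Then $f$ can be chosen smooth and independent of $\varepsilon$. Now $P$ is a constant, and Step 3 gives
$$\varphi(\rho)-\varphi(\rho^\varepsilon)\ge c\tau^{2d}\ge c|\log\varepsilon|^{-2d/(d-1)}.$$

## 6. Bilevel Programming: How Smooth Must a Design Be?

We return to the question raised in [Ev1, Section 7]. For a set of designs $\mathcal K$, an objective $\mathcal F$ with values in $\mathbb R\cup\{+\infty\}$, and a number $E$, consider
$$\min\{\mathcal F(\rho,u_\rho):\ \rho\in\mathcal K,\ \varphi(\rho)\le E\}. \tag{16}$$
The bound on the power prevents the designs from choking a prescribed inflow, as they do in [Ev1, Example 2.1]. If $g=0$, it holds automatically with $E=0$.

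**Theorem 6.1** (Closedness and Existence). *Let $g$ and $L$ be arbitrary.*

(i) *Suppose that designs $\rho_k$ converge in $L^\infty(\Omega)$ to $\rho\in\mathcal S_L$, and that $\varphi(\rho_k)\le E$. Then $\varphi(\rho)\le E$, and $u_{\rho_k}\rightharpoonup u_\rho$ in $H^1(\Omega)$.*

(ii) *Let $\mathcal K\subset\mathcal S_L$ be closed in $C(\overline\Omega)$, and let $\mathcal F$ be sequentially lower semicontinuous for uniform convergence of designs and weak $H^1$-convergence of flows. If problem (16) is feasible, then it has an optimal solution.*

*Proof.* The space $\mathcal D(\{x\in\Omega:\rho>0\})$ is dense in $\mathcal V_\rho$. Indeed, a field orthogonal to it satisfies (3) for every small $\eta$, and so it vanishes.

The flows $u_{\rho_k}$ are bounded in $H^1(\Omega)$. Let $u$ be a weak limit point. By Fatou's lemma, $\mathcal J(\rho,u)\le E$. For $v\in\mathcal D(\{x\in\Omega:\rho>0\})$, the functions $1/\rho_k$ converge uniformly on the support of $v$, so we may pass to the limit in (1). By density, $u$ satisfies (1) for all $v\in\mathcal V_\rho$, that is, $u=u_\rho$. This proves (i). Assertion (ii) follows from (i) and the compactness of $\mathcal S_L$. □

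In particular, (ii) applies to the filtered designs of Section 2.3, with or without a volume constraint. No relaxation of incompressibility and no lower bound on the permeability is needed.

By Section 2.3, a $C^{1,1}(\mathbb R^d)$-bound on non-negative designs makes Theorem 6.1 applicable. The next result shows that no weaker Hölder bound will do. The obstruction is a Lavrentiev gap, similar to those in weighted Sobolev spaces [Zh]. For $p=\infty$ and non-integer $t$, we read $W^{t,p}$ as the Hölder space of order $t$.

**Theorem 6.2** (Disappearing Smooth Obstacles). *Let $g=0$. There are a design $\rho$ and smooth designs $\rho_k$ such that*
$$\rho_k\to\rho\quad\text{in }W^{t,p}(\Omega)\quad\text{whenever }1\le p\le\infty,\ \ 0\le t<2+2/p,$$
*with the following property. For every $f$ outside a closed hyperplane of $L^2(\Omega)$, the flows $u_{\rho_k}$ converge strongly in $H^1(\Omega)$ to a field $u_\infty\ne u_\rho$. Consequently, for such $f,t,p$, the tracking functional*
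$$\varrho\mapsto\|\varrho-\rho\|_{W^{t,p}}+\|u_\varrho-u_\infty\|_{H^1}$$
*has no minimizer among designs.*

*Proof.* Consider the Cantor set
$$\Big\{\sum_{i\ge1}\beta_i4^{-2^i}:\ \beta_i\in\{0,1,2,3\}\Big\}$$
with its natural probability measure. Take its product with $[0,1]^{d-2}\times\{0\}$, and place a small copy $Z$ inside a ball compactly contained in $\Omega$. Let $\nu$ be the resulting probability measure on $Z$.

For $4^{-2^{m+1}}\le r<4^{-2^m}$, the Cantor set is covered by $C4^m$ intervals of length $r$, and any interval of length $r$ has measure at most $C4^{-m}$. Here $4^m$ is comparable to $\log^2r$. Therefore, for small $r$,
$$|\{\operatorname{dist}(\cdot,Z)<r\}|\le Cr^2\log^2r,\qquad\nu(B(x,r))\le C\,\frac{r^{d-2}}{\log^2r}. \tag{17}$$
By the second bound, $\nu$ has finite Newtonian energy (logarithmic energy if $d=2$). Hence $\nu\in H^{-1}(\Omega)$.

Let $\mathfrak d$ be the regularized distance to $Z$. Let $\psi$ be smooth and non-decreasing, with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. With $C_1$ large and $c_1$ small, put
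$$\rho=c_1\mathfrak d^2\log^4(C_1/\mathfrak d),\qquad\rho_k=\rho\,\psi(2^k\mathfrak d).$$
The difference $\rho_{k+1}-\rho_k$ is supported on a set of measure at most $Ck^24^{-k}$, and its derivatives of order $m$ are bounded by $C_mk^42^{(m-2)k}$. By interpolation,
$$\|\rho_{k+1}-\rho_k\|_{W^{t,p}}\le Ck^62^{(t-2-2/p)k}.$$
This proves the convergence of the designs.

The sequence $\rho_k$ increases, so $\varphi(\rho_k)$ decreases to a finite limit. For $m>k$,
$$\tfrac12\|\nabla(u_{\rho_k}-u_{\rho_m})\|^2\le\mathcal J(\rho_m,u_{\rho_k})-\varphi(\rho_m)\le\varphi(\rho_k)-\varphi(\rho_m).$$
Hence the flows converge strongly to some $u_\infty$. Let $\Phi(v)=\langle\nu,v_1\rangle$, where $v_1$ is the first component of $v$. Each $u_{\rho_k}$ vanishes near $Z$, so $\Phi(u_\infty)=0$.

On the other hand, (17) gives $\int_\Omega\rho^{-1}\le C\sum_kk^{-2}<\infty$. Thus $\mathcal D(\Omega)\subset\mathcal V_\rho$. Some field in $\mathcal D(\Omega)$ equals $(1,0,\dots,0)$ near $Z$, so $\Phi$ does not vanish on $\mathcal V_\rho$. Write $\Phi=a_\rho(v^*,\cdot)$ with $0\ne v^*\in\mathcal V_\rho$. By (1), $\Phi(u_\rho)=\int f\cdot v^*$. Therefore $u_\rho\ne u_\infty$ unless $f$ is orthogonal to $v^*$.

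Finally, the tracking functional tends to zero along $\rho_k$. It could vanish only at $\varrho=\rho$, where it is positive. □

Thus regularization in $BV$, $H^1$, $H^2$, or the Lipschitz norm does not by itself close the design-to-flow mapping once solid material is allowed. In the plane, $W^{t,p}(\mathbb R^2)$ embeds in $C^{1,1}$ for $t>2+2/p$. There Theorems 6.1 and 6.2 locate the threshold at $t=2+2/p$, leaving only the endpoint undecided for finite $p$.

## 7. Conclusions and Further Research

For designs with a Lipschitz Brinkman length, and with zero boundary velocity or a fixed open passage, porous walls converge to solid ones uniformly in the design. The worst-case rate is only logarithmic, and under the assumptions of Theorem 4.3(ii) it is exactly $|\log\varepsilon|^{-1/(d-1)}$. In that setting, an $H^1$-accuracy $\delta$ for all designs and all unit forces requires a permeability floor as small as $\exp(-c\,\delta^{-(d-1)})$. The same estimate gives the existence of optimal filtered designs for general objectives at bounded power.

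Several questions remain open. We have not determined the best exponent for large $L$, for designs that do not vanish on $\Gamma$, or for flows driven only through the boundary. The designs of Section 5 are not claimed to arise from a filter of fixed radius, and that smaller class may admit a faster rate. Finally, in three dimensions our results do not decide closedness for Sobolev regularization with $2+2/p\le t\le2+3/p$ and $p<\infty$.
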